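\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theo}{Theorem}
\newtheorem{obs}{Remark}
\newtheorem{propo}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A Short Proof of the Super Twisting Lyapunov Redesign Theorem for Linear Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gomez, Cruz-Ancona and Fridman showed that a variable gain super twisting controller steers an uncertain linear delay system to a sliding manifold within an explicit time, and then to the origin. Their hypotheses are a Lyapunov-Krasovskii functional of a given form for the nominal loop, an input matrix of full column rank, and a matched uncertainty made of a part that vanishes on the manifold and a differentiable part, with known bounds. We give a shorter, self-contained proof of this theorem with the same hypotheses, gains and reaching time. In suitable coordinates the algorithm is a damped oscillator, and its energy is estimated with one use of Young's inequality. Convergence on the manifold follows from one scalar identity.
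\end{abstract}

\section{Problem statement}
The object of this note is the delay equation
\begin{equation}
\label{eq:sys}
\begin{split}
\dot x(t)&=\sum_{j=0}^{m}A_jx(t-h_j)+B\left(u(t)+\delta(t,\bar x)\right),\quad t\geq 0,\\
x(t)&=\varphi(t),\quad t\in[-h_m,0].
\end{split}
\end{equation}
Here $A_j\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times k}$ and $0=h_0<\dots<h_m$ are given, $\varphi$ is continuous, and $\bar x$ stacks the vectors $x(t-h_0),\dots,x(t-h_m)$. The unknown term $\delta$ is measurable in $t$ and continuous in $\bar x$.

A nominal feedback $v_{nom}(t)=\sum_{j=0}^mK_jx(t-h_j)$ is available. When $\delta=0$ it produces the loop
\begin{equation}
\label{eq:nom}
\dot x(t)=g(x_t):=\sum_{j=0}^{m}(A_j+BK_j)x(t-h_j).
\end{equation}
The stability of this loop is certified by a functional
\begin{equation}
\label{eq:LK}
V(\varphi)=\varphi^T(0)P\varphi(0)+\sum_{j=1}^{m}\int_{-h_j}^{0}F_j(\theta,\varphi(\theta))\,d\theta,
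\end{equation}
where $P=P^T>0$ and the functions $F_j$, which may depend on the delays, are continuous.

\begin{assum}
\label{as:V}
For some $\alpha_1,\alpha_2,\alpha_3>0$, one has $\alpha_1\|\varphi(0)\|^2\leq V(\varphi)\leq\alpha_2\|\varphi\|_{\mathcal H}^2$ and, along every solution of \eqref{eq:nom},
\begin{equation}
\label{eq:decay}
\dot V(x_t)\leq-\alpha_3\|x(t)\|^2.
\end{equation}
\end{assum}

\textit{Classical LR}. Lyapunov redesign (LR) \cite{Gutman,Leitmann} takes $u=v_{nom}+v$, so that
\begin{equation}
\label{eq:loop}
\dot x(t)=g(x_t)+B(v+\delta).
\end{equation}
The last term adds $w^T(v+\delta)$ to $\dot V$, where $w:=2B^TPx$. A large enough unit control makes this contribution nonpositive, at the price of a discontinuity on $\mathcal S:=\{x\in\mathbb R^n:B^TPx=0\}$.

\textit{Continuous LR}. Gomez, Cruz-Ancona and Fridman \cite{GCF} instead bring $w$ to zero with the super twisting algorithm (STA) \cite{Levant}, in its variable gain \cite{Moreno2011,GMF} and multivariable \cite{VNH} version. Their proof adapts that of Vidal, Nunes and Hsu \cite{VNH}, and these two works are the closest to ours. It evaluates a block Lyapunov equation, estimates the perturbation terms, and collects the result in a further matrix whose definiteness must be tested. Eigenvalue bounds and a comparison equation then give the reaching time. Finally, the dynamics on $\mathcal S$ are computed by projection and the Lyapunov-Krasovskii theorem is applied to them. Later analyses of the multivariable STA, such as \cite{MROF,NH}, address a different problem, with constant gains and an uncertain input matrix.

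\textit{Contribution}. We prove the theorem of \cite{GCF}, under its Assumptions \ref{as:V}--\ref{as:bounds}, with a different Lyapunov function. A shear of the STA coordinates turns the variable gain into pure damping and leaves a coupling that is skew-symmetric for one particular weight. The Euclidean norm with that weight decreases by a scalar estimate, so the Lyapunov equation and the definiteness test disappear. On $\mathcal S$ we need neither the projected dynamics nor a stability theorem for delay equations. The proof also covers the instants with $w=0$, which the computation in \cite{GCF} leaves aside.

Several ingredients are borrowed. The use of $\xi_1(w)$, defined below, as a coordinate is due to Moreno and Osorio \cite{MO2008,MO2012,Moreno2011}, and the properties of its Jacobian are those used in \cite{VNH}. Squares of sheared variables already occur in the Lyapunov functions of \cite{MO2008,NE}, and cancelling a coupling by a choice of weights is familiar from backstepping. The last-crossing argument in the Appendix is that of Zygmund's monotonicity lemma \cite{Saks}. What we add is the observation that the gains of \cite{GCF} have this oscillator structure, and the proof that results.

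Section \ref{sec:main} contains the theorem and its proof, Section \ref{sec:ex} compares constants on an example, and Section \ref{sec:conc} concludes. The energy estimate is proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathcal H}$ for the supremum norm on $[-h_m,0]$, and $x_t(\theta)=x(t+\theta)$. As usual, $\dot V$ is the upper right Dini derivative.

\section{Continuous Lyapunov redesign by an energy estimate}
\label{sec:main}

We first recall the controller and the remaining hypotheses of \cite{GCF}.

\begin{assum}
\label{as:B}
The matrix $B$ has rank $k$.
\end{assum}

The control is $u=v_{nom}+v$, with
\begin{equation}
\label{eq:control}
\begin{split}
v&=(2B^TPB)^{-1}\left(-2B^TPg(x_t)-k_1\xi_1(w)+\rho\right),\\
\dot\rho&=-k_2\xi_2(w).
\end{split}
\end{equation}
Here $\xi_1(0)=0$ and, for $w\neq0$ and a constant $k_3>0$,
\begin{equation*}
\xi_1(w)=\frac{w}{\|w\|^{1/2}}+k_3w,\qquad
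\xi_2(w)=\frac{w}{2\|w\|}+\frac{3k_3}{2}\frac{w}{\|w\|^{1/2}}+k_3^2w.
\end{equation*}

\begin{assum}
\label{as:split}
One can write $2B^TPB\,\delta(t,\bar x)=d_1(t,x)+\delta_z(t,\bar x)$, with $d_1=0$ on $\mathcal S$ and $\frac{\partial\delta_z}{\partial x(t-h_j)}B=0$ for $j=0,\dots,m$.
\end{assum}

\begin{assum}
\label{as:bounds}
Let $d_2$ be the time derivative of $\delta_z(t,\bar x(t))$. Known nonnegative functions $\rho_1,\rho_2$ of time and of present and delayed states satisfy
\begin{equation}
\label{eq:bounds}
\|d_1\|\leq\rho_1\|\xi_1(w)\|,\qquad\|d_2\|\leq\rho_2\|\xi_2(w)\|\qquad(w\neq0).
\end{equation}
\end{assum}

\begin{obs}
As in \cite{GCF}, the result describes the trajectories of the closed loop on $[0,\infty)$ and does not assert their existence. Along a trajectory, $x$, $\rho$ and $\delta_z(t,\bar x(t))$ are locally absolutely continuous, and the differential equations hold almost everywhere (a.e.). We impose nothing on $\dot\rho$ when $w=0$, so Filippov's interpretation of $\xi_2(0)$ is included.
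\end{obs}

Given constants $\delta_0,\beta,\epsilon>0$, the gains are
\begin{equation}
\label{eq:gains}
\begin{split}
k_1&=\delta_0+\frac1\beta\left(\frac{(4\epsilon\rho_1+\rho_2)^2}{4\epsilon}+2\epsilon\rho_2+\epsilon+(2\epsilon+\rho_1)(\beta+4\epsilon^2)\right),\\
k_2&=\beta+4\epsilon^2+2\epsilon k_1.
\end{split}
\end{equation}
Put $z:=\rho+\delta_z$. The reaching time in \cite{GCF} is expressed through the following matrix and its quadratic form in $(\xi_1(w),z)$:
\begin{equation*}
P_{st}=\begin{pmatrix}(\beta+4\epsilon^2)I&-2\epsilon I\\-2\epsilon I&I\end{pmatrix},\qquad
V_{st}(w,z)=\beta\|\xi_1(w)\|^2+\|z-2\epsilon\xi_1(w)\|^2.
\end{equation*}
Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $P_{st}$. These objects serve only to express the time bound, and we never differentiate $V_{st}$.

\begin{theo}[Gomez, Cruz-Ancona and Fridman \cite{GCF}]
\label{th:main}
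Under Assumptions \ref{as:V}--\ref{as:bounds}, every trajectory of \eqref{eq:sys} with the control \eqref{eq:control}, \eqref{eq:gains} lies in $\mathcal S$ for all $t\geq T$, where
\begin{equation*}
T=\frac{2}{\eta_2}\ln\left(1+\frac{\eta_2}{\eta_1}\sqrt{V_{st}(w(0),z(0))}\right),\qquad
\eta_1=\frac{\epsilon\sqrt\lambda}{\Lambda},\quad\eta_2=\frac{2\epsilon k_3}{\Lambda}.
\end{equation*}
Moreover, $x(t)\to0$ as $t\to\infty$.
\end{theo}

\begin{IEEEproof}
\textit{Reaching.} Multiplying \eqref{eq:loop} by $2B^TP$ and inserting \eqref{eq:control} gives
\begin{equation}
\label{eq:sta}
\dot w=-k_1\xi_1(w)+z+d_1,\qquad\dot z=-k_2\xi_2(w)+d_2
\end{equation}
where $w\neq0$, and $\dot w=z$ where $w=0$. Take
\begin{equation*}
c=\beta+8\epsilon^2,\qquad\kappa=\frac{\epsilon}{\max\{1,\beta\}}.
\end{equation*}
Then $k_2=c+2\epsilon(k_1-2\epsilon)$, and dropping nonnegative terms in \eqref{eq:gains} leaves
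\begin{equation*}
k_1\geq2\epsilon+\rho_1+\frac{\epsilon}{\beta}+\frac{(4\epsilon\rho_1+\rho_2)^2}{4\epsilon\beta}.
\end{equation*}
Since $c>\beta$, Proposition \ref{pr:energy} in the Appendix applies, and the function $R$ defined there satisfies $R^2\leq V_{st}/\beta$. The diagonal of $P_{st}$ shows that $\Lambda\geq\max\{1,\beta\}$, and then $\lambda\Lambda=\beta$ gives $\lambda\leq\beta$. Thus $w$ vanishes from the time
\begin{equation}
\label{eq:Tstar}
T^*:=\frac{\ln(1+2k_3R(0))}{\kappa k_3}
\leq\frac{\Lambda}{\epsilon k_3}\ln\left(1+2k_3\sqrt{\frac{V_{st}(w(0),z(0))}{\lambda}}\right)=T
\end{equation}
onwards.

\textit{Sliding.} On $[T,\infty)$ we have $x^TPB=0$, so \eqref{eq:loop} yields
\begin{equation}
\label{eq:identity}
\frac{d}{dt}\left(x^T(t)Px(t)\right)=2x^T(t)Pg(x_t).
\end{equation}
This holds a.e., and hence everywhere on that interval because the right side is continuous.

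It follows that $V$ decays as in the nominal loop. Indeed, fix $t\geq T$, let $\tilde x$ solve \eqref{eq:nom} from $\tilde x_t=x_t$, and compare $V(x_{t+s})$ with $V(\tilde x_{t+s})$ as $s\downarrow0$. Their quadratic terms differ by $o(s)$, by \eqref{eq:identity}. Their integrands differ only for $\theta\in[-s,0]$, and there by $o(1)$ uniformly. So \eqref{eq:decay} holds along $x$ at every $t\geq T$. As $t\mapsto V(x_t)$ is continuous, integration gives
\begin{equation*}
\alpha_1\|x(t)\|^2+\alpha_3\int_T^t\|x(s)\|^2ds\leq V(x_T)\leq\alpha_2\|x_T\|_{\mathcal H}^2.
\end{equation*}
Hence the sliding motion is stable, and $x$ is square integrable, as is $g(x_t)$. The function $x^TPx$ is then integrable and, by \eqref{eq:identity}, has an integrable derivative. It therefore has a limit, which must be zero.
\end{IEEEproof}

\begin{obs}
Working on $[0,\infty)$ hides no blow-up of $x$. On a bounded interval $[0,t_f)$, Proposition \ref{pr:energy} bounds $w$. The derivative of $x-B(2B^TPB)^{-1}w$ is a constant matrix times $g(x_t)$, so Gronwall's inequality bounds $x$.
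\end{obs}

\section{Example}
\label{sec:ex}

The shorter argument also gives better constants, as a direct evaluation shows.

\begin{example}
The simulation in \cite{GCF} uses $\delta_0=1.5$, $\beta=1$, $\epsilon=0.3$, $\rho_1=0$ and $k_3=0$. The last value lies outside Theorem \ref{th:main}, but Proposition \ref{pr:energy} allows it and the sliding argument does not involve $k_3$. Here $c=1.72$, $\kappa=0.3$ and $\Lambda=1/\lambda\approx1.806$. With $V_0=V_{st}(w(0),z(0))$, the two time bounds are
\begin{equation*}
\lim_{k_3\to0}T=\frac{2\sqrt{V_0}}{\eta_1}\approx16.2\sqrt{V_0},\qquad
\lim_{k_3\to0}T^*=\frac{2R(0)}{\kappa}\leq6.67\sqrt{V_0}.
\end{equation*}
Formula \eqref{eq:gains} prescribes $k_1=2.616+0.6\rho_2+\rho_2^2/1.2$. By Proposition \ref{pr:energy}, the second bound already holds for $k_1=0.9+\rho_2^2/2.064$. In both cases $k_2=1.36+0.6k_1$.
\end{example}

\section{Conclusions}
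\label{sec:conc}

Under Assumptions \ref{as:V}--\ref{as:bounds}, the redesign theorem of \cite{GCF} comes down to two facts. Off the manifold, the relation between $k_1$ and $k_2$ makes the STA a damped oscillator. On the manifold, matched inputs do not affect the derivative of $x^TPx$. The same proof gives the reaching time $T^*\leq T$ and works under the weaker gain condition \eqref{eq:weak}.

\appendix[Proposition \ref{pr:energy}]

\begin{propo}
\label{pr:energy}
Let $c>0$, $0<\kappa\leq\epsilon$, $k_3\geq0$ and $0<t_f\leq\infty$, and let $w,z:[0,t_f)\to\mathbb R^k$ be locally absolutely continuous. Suppose that $\dot w=z$ a.e.\ on $\{w=0\}$, and that \eqref{eq:bounds}, \eqref{eq:sta} and
\begin{equation}
\label{eq:weak}
k_1\geq2\epsilon+\rho_1+\kappa+\frac{(4\epsilon\rho_1+\rho_2)^2}{4\epsilon c},\qquad
k_2=c+2\epsilon(k_1-2\epsilon)
\end{equation}
hold a.e.\ on $\{w\neq0\}$. Define
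\begin{equation*}
R:=\left(\|\xi_1(w)\|^2+\frac1c\|z-2\epsilon\xi_1(w)\|^2\right)^{1/2},\qquad
\tau(s):=\frac2\kappa\int_0^s\frac{d\sigma}{1+2k_3\sigma}.
\end{equation*}
Then $t+\tau(R(t))\leq\tau(R(0))$ whenever $R(t)>0$. In particular, $w(t)=z(t)=0$ for $t\geq\tau(R(0))$.
\end{propo}

\begin{IEEEproof}
Write $\xi=\xi_1(w)$, $y=z-2\epsilon\xi$, $a=k_1-2\epsilon$, $r=4\epsilon\rho_1+\rho_2$ and $\Phi(t)=t+\tau(R(t))$.

\textit{Where $w\neq0$.} The Jacobian of $\xi_1$ is the symmetric matrix
\begin{equation*}
J=\mu I+\frac{1}{2\|w\|^{1/2}}\left(I-\frac{ww^T}{\|w\|^2}\right),\qquad
\mu:=\frac{1}{2\|w\|^{1/2}}+k_3,
\end{equation*}
so $J\xi=\mu\xi=\xi_2(w)$ and $\mu I\leq J\leq2\mu I$. Since $k_2=c+2\epsilon a$, system \eqref{eq:sta} becomes
\begin{equation*}
\dot\xi=-a\mu\xi+J(y+d_1),\qquad
\dot y=-c\mu\xi-2\epsilon Jy+(d_2-2\epsilon Jd_1),
\end{equation*}
where $\|d_2-2\epsilon Jd_1\|\leq\mu r\|\xi\|$ by \eqref{eq:bounds}. In $R\dot R=\xi^T\dot\xi+y^T\dot y/c$, the coupling terms $\xi^TJy$ and $-\mu y^T\xi$ cancel. What remains is
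\begin{equation*}
R\dot R\leq-\mu\left((a-\rho_1)\|\xi\|^2+\frac{2\epsilon\|y\|^2-r\|\xi\|\|y\|}{c}\right)\leq-\kappa\mu R^2,
\end{equation*}
by $r\|\xi\|\|y\|\leq\epsilon\|y\|^2+r^2\|\xi\|^2/(4\epsilon)$ and \eqref{eq:weak}. As $R\geq\|\xi\|\geq\|w\|^{1/2}$, we obtain $\dot R\leq-\kappa(\frac12+k_3R)$, that is, $\dot\Phi\leq0$ a.e. Near any instant with $w\neq0$ the function $\Phi$ is absolutely continuous, hence nonincreasing.

\textit{Across $w=0$.} Suppose that $R(t_1)>0$ and $\Phi(t_1)>\Phi(0)$. Let $t_0$ be the last zero of $R$ before $t_1$, or $t_0=0$ if there is none. In both cases $\Phi(t_0)<\Phi(t_1)$. Put $Z=\{t\in(t_0,t_1):w(t)=0\}$. The continuous function $\Phi$ takes each value in $(\Phi(t_0),\Phi(t_1))$ for a last time before $t_1$, and by the first part that time belongs to $Z$. So $\Phi(Z)$ contains an interval.

On the other hand, $z\neq0$ on $Z$ because $R>0$ there. Almost every point of $Z$ thus has $\dot w=z\neq0$ and is isolated in $Z$. Isolated points are countable, so $Z$ is a null set. On $Z$, the function $\Phi$ agrees with $t+\tau(\|z(t)\|/\sqrt c)$, which is absolutely continuous and so maps null sets to null sets. Hence $\Phi(Z)$ is null, a contradiction.
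\end{IEEEproof}

\end{document}
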